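# Beyond Scalar Kinks: A Dimension-Free Convex Central Limit Theorem and Sharp Distortion Transfer for Every Vector Quantizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast quantizers rotate their input by randomized Hadamard transforms (RHTs) and then apply a code designed for a dense Haar rotation. For scalar codes this substitution is known to cost $O(1/d)$ in squared error. For vector codes, three RHTs are known to make the cost vanish when the block length and the codebook are fixed. We determine the cost for growing blocks. After three RHTs, every nearest-codeword quantizer on blocks of $m$ coordinates has distortion within $Cm/d$ of its Haar value. This holds for every input, every $m\le d$ and every bit-width, with an absolute constant $C$, and the rate $m/d$ is attained. It covers lattice, trellis and entropy-coded quantizers and blockwise top-$k$ selection.

The main tool is a new central limit theorem. For an isotropic Rademacher sum in $\mathbb R^m$ whose summands have squared length at most $\mu$, Lipschitz test functions can see an error of order $\sqrt{m\mu}$. We prove that convex Lipschitz functions see at most $C\sqrt m\,\mu$, with no smoothness or non-lattice assumption. We also prove that the sum is dominated in convex order by $N(0,(1+C\mu)I)$. Both rates are optimal.

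## 1 Introduction

Rotation-based compression applies a random orthogonal matrix and then quantizes the result as if it were Gaussian. Scalar codes lose a constant factor against Shannon's bound (Zandieh et al., 2026). Low-bit methods therefore code blocks of coordinates jointly, using optimized grids, lattices or trellises (Malinovskii et al., 2025; Tseng et al., 2024a;b). Their rotation is built from RHTs. Longer blocks give better codes, but they are also more exposed to the structure of the rotation. So we ask: *how long can the blocks be, and what does the structured rotation then cost?*

Anonymous (2027) treats blocks of length one. There the loss is a quadratic minus a sum of absolute-value kinks. Each kink converges at rate $1/d$ after two RHTs, although the coordinate law converges only at rate $d^{-1/2}$. That paper leaves vector quantization and top-$k$ selection open. Ben-Basat et al. (2026) show that two RHTs can fail for vector codes, and that three succeed in the limit for any fixed bounded codebook.

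Table 1: Worst-case distortion gap to a dense Haar rotation. $B_b$ is the largest centroid.

| rotation | quantizers | gap |
|---|---|---|
| two RHTs (Ben-Basat et al., 2026) | scalar | $O(B_b/\sqrt d)$ |
| two RHTs (Anonymous, 2027) | scalar | $O(B_b/d)$ |
| three RHTs (Ben-Basat et al., 2026) | fixed block length, fixed bounded codebook | $o(1)$ |
| **three RHTs (this paper)** | every block length $m$, every bit-width | $O(m/d)$; tight |

The scalar argument does not extend, because a convex function of several variables need not be a sum of kinks. We show that convexity alone is enough. Our contributions:

- **The squared rate in every dimension** (Theorem 1). Convex functions of a Rademacher sum converge at the square of the per-coordinate Wasserstein rate, with optimal dependence on the dimension.
- **Convex domination with optimal excess variance** (Theorem 2). The upper bound holds for all convex functions once the Gaussian variance is raised by the squared length of one summand, up to a constant.
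- **Sharp transfer for vector quantizers** (Theorem 3 and Proposition 1). The worst-case gap of three RHTs is $\Theta(m/d)$. At $b$ bits, the relative gap is small once $d\gg m4^b$ (Corollary 1).

**What is not new.** Cancelling the quadratic part of the loss is due to Ben-Basat et al. (2026). The zero-bias identity is due to Goldstein & Reinert (1997), and its use as a trapezoid rule follows Anonymous (2027). Integrating a Stein discrepancy along a Gaussian interpolation follows Ledoux et al. (2015) and Bonis (2020). Averaging a convex function over cube edges to get anti-concentration appears in Chernozhukov et al. (2026). We add a weighted form of that estimate, a way to move derivatives from one summand to the others, and the analysis of the random block covariance.

## 2 Setting

Let $d\ge2$ be a power of 2 and index coordinates by $\mathbb F_2^{\log_2 d}$, so that $H_{jk}=d^{-1/2}(-1)^{j\cdot k}$. The *three-RHT* is $\Pi=HD_3HD_2HD_1$, with independent diagonal Rademacher matrices $D_i$. For a unit vector $x$ and any set $J$ of $m$ coordinates, put
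$$X^{\rm RHT}=\sqrt d\,(\Pi x)_J,\qquad X^{\rm Haar}=\sqrt d\,\theta_J,\qquad\theta\sim{\rm Unif}(\mathbb S^{d-1}).$$
Throughout, $G\sim N(0,I_m)$, the $\eta_k$ are independent signs, and $|\cdot|$ is the Euclidean norm. The symbols $C,c>0$ denote absolute constants.

A loss $L:\mathbb R^m\to[0,\infty)$ is *admissible* if $|z|^2-L(z)$ is convex and $L(0)\le4m$. The main example is $L(z)={\rm dist}(z,\mathcal C)^2$, for any codebook $\mathcal C$ that meets the ball of radius $2\sqrt m$. The *gap* is
$$\mathrm{gap}(L,x,J)=\tfrac1m\big(\mathbb E L(X^{\rm RHT})-\mathbb E L(X^{\rm Haar})\big).$$
If the coordinates are partitioned into such blocks, the gap in total vector MSE is the average of the block gaps.

The *slope* ${\rm sl}(f)$ of a convex $f$ is the least $A$ with $|\nabla f(z)|\le A(1+|z|/\sqrt m)$ almost everywhere. It is at most the Lipschitz constant.

## 3 Sharp distortion transfer

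**Lemma 1 (Losses have bounded slope).** *If $L$ is admissible, then $f=|z|^2-L$ has ${\rm sl}(f)\le4\sqrt m$.*

*Proof.* Convexity gives $0\le L(z+h)\le L(z)+\langle\nabla L(z),h\rangle+|h|^2$. Taking $h=-\nabla L(z)/2$ gives $|\nabla L|\le2\sqrt L$. So $\sqrt L$ is 1-Lipschitz, and $|\nabla f|\le4|z|+2\sqrt{L(0)}$. □

**Theorem 1 (Convex central limit theorem).** *Let $S=\sum_k\eta_kv_k$ with $\sum_kv_kv_k^\top=I_m$, and let $\mu=(\frac1m\sum_k|v_k|^8)^{1/3}\le\max_k|v_k|^2$. For every convex $f$,*
$$|\mathbb Ef(S)-\mathbb Ef(G)|\le C\,{\rm sl}(f)\,\sqrt m\,\mu .$$

*Proof outline (Sections A.1–A.3).* Add Gaussian noise of variance $t$. The error accumulated at that scale is a sum of trapezoid errors, one for each direction of the sign cube. Convexity lets us bound weighted sums of second derivatives by the gradient alone. This gives an error of order $\mu/t$, whose integral has a spare logarithm. We remove it by writing each $v_k$ as a combination of the summands and integrating by parts in their signs. □

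**Theorem 2 (Convex domination).** *Let $S$ be as in Theorem 1, with $|v_k|^2\le\mu$ for all $k$. For every convex $f:\mathbb R^m\to\mathbb R$,*
$$\mathbb Ef(S)\le\mathbb Ef\big(\sqrt{1+C\mu}\;G\big).$$

The proof is in Section A.5. As a consequence, let $T\subset\mathbb R^n$ lie in a subspace whose orthogonal projection has diagonal at most $\mu$. Then the Bernoulli width of $T$ is at most $1+C\mu$ times its Gaussian width. The classical factor is $\sqrt{\pi/2}$.

**Theorem 3 (Transfer for every vector quantizer).** *For every unit $x$, every set $J$ of $m\le d$ coordinates and every convex $f$, both $X=X^{\rm RHT}$ and $X=X^{\rm Haar}$ satisfy*
$$|\mathbb Ef(X)-\mathbb Ef(G)|\le C\,{\rm sl}(f)\,\sqrt m\cdot\frac md .$$
*In particular, $|\mathrm{gap}(L,x,J)|\le Cm/d$ for every admissible $L$.*

*Proof outline (Section A.4).* Given the first two stages, the block is a Rademacher sum with a random covariance $\Sigma$. The estimate behind Theorem 1 handles the last stage. The deviation $\Sigma-I$ has typical eigenvalues of order $\sqrt{m/d}$, which is too large to bound directly. But it is quadratic in the middle signs, and the noisy block reveals little about any one of them. This gains a second factor $\sqrt{m/d}$. The bound on the gap then follows from Lemma 1, since $\mathbb E|X|^2=m$ for both blocks. □

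Conditioning on earlier stages extends Theorem 3 to any depth of at least three.

**Corollary 1 (Relative gap).** *Let $L$ be the admissible squared-distance loss of a codebook with at most $2^{bm}$ points. If $d\ge Cm4^b$, then $|\mathrm{gap}|$ is at most $Cm4^b/d$ times the Haar distortion.*

*Proof.* Shannon's converse gives $\mathbb EL(G)/m\ge4^{-b}$. By Theorem 3 the Haar distortion is then at least $4^{-b}/2$. □

**Proposition 1 (Tightness).** *Let $m$ be a power of 2 with $2\le m\le cd$, and let $J$ be the first $m$ coordinates. There are a 2-sparse unit input and a shifted lattice codebook with admissible loss for which $\mathrm{gap}\ge cm/d$.*

**Corollary 2 (When two stages suffice).** *Theorem 3 holds for two RHTs if $m=1$. It also holds for two RHTs, with $C$ depending on $A$, if $\|x\|_\infty\le Ad^{-1/2}$.*

The case $m=1$ removes the factor $B_b$ from the $O(B_b/d)$ bound of Anonymous (2027).

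## 4 Examples

**Quantizers covered.** Take any infimum of functions $(z-y)^\top M(z-y)+\ell$ with $0\preceq M\preceq I$ and $\ell\ge0$. It is admissible as soon as $L(0)\le4m$. That condition is automatic if $\mathbb EL(G)\le m$, because $\sqrt L$ is 1-Lipschitz. The class includes:

- lattice and trellis codes with exact search;
- codes with an optimized scale for each block;
- weighted errors and entropy-penalized encoders;
- keeping the $k$ largest entries of a block, where $\mathcal C$ is the set of $k$-sparse vectors.

**Theorems 1 and 2 are optimal.** Repeat each $e_j/\sqrt N$ exactly $N$ times, with $N$ odd, so that $\mu=1/N$. Stirling's formula gives
$$\mathbb E|S_1|=\sqrt{2/\pi}\,\Big(1+\tfrac1{4N}+O(N^{-2})\Big).$$
The function $\|z\|_1/\sqrt m$ therefore has error of order $\sqrt m\,\mu$. The function $|z_1|$ forces excess variance of order $\mu$.

Convexity is essential. The $\ell_1$ distance to the lattice supporting $S$, divided by $\sqrt m$, is 1-Lipschitz and has error of order $\sqrt{m\mu}$.

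## 5 Related work

**Structured rotations for quantization.** The closest results are those in Table 1. Zilca & Mendelson (2026) show that after two stages the full vector can stay a constant Wasserstein distance from uniform.

**Normal approximation and convex order.** For the one-dimensional call function, a corrected approximation with error $O(1/n)$ goes back to El Karoui & Jiao (2009). In several dimensions, rates beyond $n^{-1/2}$ without Cramér's condition are classical for smooth functions (Götze & Hipp, 1978) and for quadratic forms (Bentkus & Götze, 1997). Wasserstein bounds (Zhai, 2018; Bonis, 2020; Fang et al., 2026) give at best $\sqrt{m\mu}$ in our notation.

Van Handel (2025) dominates every subgaussian vector in convex order by a constant multiple of a Gaussian. Comparisons with nearly matching covariance are studied in arXiv:2612.43060. Theorem 2 gives the exact order of the excess for Rademacher sums.

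## 6 Limitations and conclusion

**Limitations.** (1) We do not track constants, and we report no experiments. (2) The guarantees hold in expectation over the signs and assume exact minimization by the encoder. (3) For $m$ of order $d$ the bound does not vanish, so top-$k$ selection over the whole vector is not settled here. (4) At $m=1$, Theorem 1 uses $(\sum_k v_k^8)^{1/3}$, which is weaker than the scalar kink lemma when the weights are very uneven.

**Conclusion.** The fast convergence of quantization losses comes from convexity, and it holds in every dimension. With three RHTs, a code designed for Gaussian blocks works on every input, at a worst-case price of order one over the number of blocks.

## A Proofs

### A.1 Interpolation

A *test function* is a smooth convex $g$ whose derivatives of all orders have polynomial growth. Let $X$ be a bounded random vector in $\mathbb R^m$, and let $Z,\tilde Z$ be standard Gaussian vectors, independent of each other and of everything else. For $t>0$ put $\tau=t/2$ and
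$$Y=X+\sqrt\tau\,(Z+\tilde Z),\qquad\Lambda=(\mathbb E|\nabla g(Y)|^2)^{1/2},\qquad\mathcal D=\mathbb E\big[\Delta g(Y)-\langle X,\nabla g(Y)\rangle\big].$$
From now on, derivatives of $g$ are evaluated at $Y$. If $K$ is a random matrix and $(K,X,Z)$ is independent of $\tilde Z$, Gaussian integration by parts gives
$$|\mathbb E\langle K,\nabla^2g\rangle|=\tau^{-1/2}|\mathbb E\langle K\tilde Z,\nabla g\rangle|\le\Lambda\,(\mathbb E\|K\|_F^2/\tau)^{1/2}.\tag{1}$$

**Lemma 2.** *Let $\mathbb E|X|^2=m$ and $0<\mu\le1$. Suppose that every test function satisfies*
$$|\mathcal D|\le C\Lambda\sqrt m\,(\mu/t)^{1/2}\qquad(t>0),\tag{2}$$
$$|\mathcal D|\le C\Lambda\sqrt m\,\big(\mu t^{-1/2}+\mu t^{-3/4}+(\mu/t)^{3/2}\big)\qquad(t\ge\mu).\tag{3}$$
*Then $|\mathbb Ef(X)-\mathbb Ef(G)|\le C\,{\rm sl}(f)\sqrt m\,\mu$ for every convex $f$.*

*Proof.* Convolving $f$ with $N(0,\varepsilon I)$ multiplies its slope by at most $1+\sqrt\varepsilon$. So we may assume that $f$ is a test function.

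Let $F(t)=\mathbb Ef(Y/\sqrt{1+t})$, so that $F(0)=\mathbb Ef(X)$ and $F(\infty)=\mathbb Ef(G)$. With $g(z)=f(z/\sqrt{1+t})$,
$$F'(t)=\frac12\mathbb E\Delta g-\frac{\mathbb E\langle Y,\nabla g\rangle}{2(1+t)}=\frac{\mathcal D}{2(1+t)},\qquad\Lambda\le\frac{2\,{\rm sl}(f)}{\sqrt{1+t}}.$$
Integrate, using (2) on $(0,\mu)$ and (3) on $(\mu,\infty)$. Each term contributes at most $C\,{\rm sl}(f)\sqrt m\,\mu$. □

### A.2 Calculus on the edges of the cube

Let $X=S=\sum_{k\le n}\eta_kv_k$ with arbitrary nonzero $v_k$. Write $g_k,g_{kl},\dots$ for derivatives of $g$ along $v_k,v_l,\dots$. By convexity, the matrix $(g_{kl})$ is positive semidefinite. Put
$$s_k=|v_k|/\sqrt\tau,\qquad\xi_k=\langle Z,v_k\rangle/|v_k|,\qquad\tilde\xi_k=\langle\tilde Z,v_k\rangle/|v_k|.$$

We use five measures on $[-1,1]$: the Rademacher law $\rho$, the uniform law $\upsilon$, and
$$\beta=\rho-\upsilon,\qquad\alpha(dy)=\tfrac y2\,dy,\qquad\kappa(dy)=\tfrac{1-y^2}4\,dy .$$
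They satisfy $|\alpha|\le\upsilon$ and $0\le\kappa\le\upsilon$. For smooth $h$,
$$\int h'\,d\upsilon=\int yh\,d\rho,\qquad\int h\,d\beta=\int h'\,d\alpha,\qquad\int h\,d\alpha=\int h'\,d\kappa.\tag{4}$$
Let $\mathbb E_k^\nu$ denote the expectation in which $\eta_k$ is integrated against $\nu$ instead of $\rho$. By (4),
$$\Psi:=\sum_k\mathbb Eg_{kk}-\mathbb E\langle S,\nabla g\rangle=\sum_k\Psi_k,\qquad\Psi_k:=\mathbb E_k^\beta g_{kk}.$$
When $\sum_kv_kv_k^\top=I$, we have $\mathcal D=\Psi$.

**Lemma 3 (Weighted anti-concentration).**

*(i) If each $a_k$ is a random weight that does not depend on $\eta_k$, then*
$$\sum_k\mathbb E_k^\upsilon[a_kg_{kk}]\le\Lambda\Big(\mathbb E\Big|\sum_ka_k\eta_kv_k\Big|^2\Big)^{1/2}.$$
*If the weights depend only on $(Z,\tilde Z)$, the right side equals $\Lambda(\sum_k|v_k|^2\,\mathbb Ea_k^2)^{1/2}$.*

*(ii) If $a\ge0$ depends only on $Z$, then $|\mathbb E_k^\beta[ag_{kk}]|\le\mathbb E_k^\upsilon[a\,s_k|\tilde\xi_k|\,g_{kk}]$. The same holds with $Z$ and $\tilde Z$ exchanged.*

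*Proof.* (i) By (4), the left side is $\mathbb E\langle\sum_ka_k\eta_kv_k,\nabla g\rangle$. Apply Cauchy–Schwarz.

(ii) By (4) and integration by parts in $\tilde Z$,
$$\mathbb E_k^\beta[ag_{kk}]=\mathbb E_k^\alpha[ag_{kkk}]=\mathbb E_k^\alpha[a\,s_k\tilde\xi_k\,g_{kk}].$$
Now use $|\alpha|\le\upsilon$ and $g_{kk}\ge0$. □

Together, the two parts give, for any numbers $c_k$,
$$\sum_k|c_k\Psi_k|\le\Lambda\Big(\sum_kc_k^2s_k^2|v_k|^2\Big)^{1/2}.\tag{5}$$

The next lemma replaces a change of measure on one edge by a weight. For $\nu\in\{\beta,\alpha,\kappa\}$ put
$$\lambda_k=s_k(s_k\eta_k+\xi_k),\qquad\nu_k=\frac1{\cosh\lambda_k}\int e^{\lambda_ky+s_k^2(1-y^2)/2}\,d\nu(y).$$
Define $\tilde\lambda_k$ and $\tilde\nu_k$ in the same way from $\tilde\xi_k$. Let
$$B(\lambda)=1-\frac{\tanh\lambda}{\lambda},\qquad\text{so that}\qquad0\le B(\lambda)\le\min(1,\lambda^2/3).$$

**Lemma 4 (Reweighting).** *If $a$ does not depend on $(\eta_k,Z)$, then $\mathbb E_k^\nu[a\,h(Y)]=\mathbb E[\nu_k\,a\,h(Y)]$. The same holds with $\tilde Z$ and $\tilde\nu_k$. If $s_k\le1$, then*
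$$B(\lambda_k)-s_k^2\le\beta_k\le B(\lambda_k),\qquad|\beta_k|\le\min\big(1,\,s_k^2(1+\xi_k^2)\big),\qquad0\le\kappa_k\le1,\qquad\alpha_k^2\le e^{s_k^2}\kappa_k.$$

*Proof.* The vector $Y$ depends on $(\eta_k,\xi_k)$ only through $s_k\eta_k+\xi_k$. The weight $\nu_k$ is the ratio of the densities of this variable under $\nu$ and under $\rho$. This proves the identity.

The factor $e^{s_k^2(1-y^2)/2}$ is even and lies in $[1,e^{s_k^2/2}]$. Without it, the weights of $\upsilon$, $\alpha$ and $\kappa$ would be $1-B(\lambda_k)$, $B(\lambda_k)/\lambda_k$ and $B(\lambda_k)/\lambda_k^2$, by (4). With it, each of them is multiplied by a number in $[1,e^{s_k^2/2}]$; for $\alpha$, pair $y$ with $-y$. The bounds follow from $e^{s_k^2/2}\le1+s_k^2$ and $\lambda_k^2\le2s_k^2(1+\xi_k^2)$. □

### A.3 Proof of the convex central limit theorem (Theorem 1)

Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the row space of the matrix with columns $v_k$. Then $v_k=\sum_lP_{kl}v_l$ and $\sum_lP_{kl}^2=P_{kk}\le1$. The Schur product theorem, applied to $P$ and to $I-P$, gives
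$$0\preceq(P_{kl}\,g_{kl})_{k,l}\preceq{\rm diag}(g_{kk}).\tag{6}$$

**Proposition 2.** *For arbitrary vectors $v_k$,*
$$|\Psi|\le C\Lambda\Big(\sum_k\frac{|v_k|^4}t\Big)^{1/2}\quad\text{and}\quad|\Psi|\le C\Lambda\Big(\sum_k\frac{P_{kk}|v_k|^4}t+\sum_k\frac{|v_k|^8}{t^3}\Big)^{1/2}.$$

*Proof.* The first bound is (5) with $c_k=1$. For the second, put
$$R_1=\sum_kP_{kk}s_k^2|v_k|^2,\qquad R_2=\sum_ks_k^6|v_k|^2,\qquad\mathcal S=\{k:s_k\le1\}.$$
We must show $|\Psi|\le C\Lambda\sqrt{R_1+R_2}$. By (5), the indices outside $\mathcal S$ contribute at most $\Lambda\sqrt{R_2}$.

*Step 1 (moving one derivative).* For $k\in\mathcal S$, write $g_{kk}=\sum_lP_{kl}g_{kl}$. For $l\in\mathcal S\setminus\{k\}$, split the law of $\eta_l$ as $\beta+\upsilon$. Reweight the index $k$ using $Z$ and the index $l$ using $\tilde Z$. Lemma 4 and (4) give
$$\mathbb E_k^\beta g_{kl}=\mathbb E[\beta_k\tilde\beta_lg_{kl}]+\mathbb E_k^\beta[\eta_lg_k]=\mathbb E[\beta_k\tilde\beta_lg_{kl}]+\mathbb E_k^\kappa[\eta_lg_{kkk}].$$
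For $l\notin\mathcal S$ we simply have $\mathbb E_k^\beta g_{kl}=\mathbb E[\beta_kg_{kl}]$. Accordingly, redefine $\beta_k=0$ and $\tilde\beta_k=1$ for $k\notin\mathcal S$. With $\sigma_k=\sum_{l\in\mathcal S\setminus\{k\}}P_{kl}\eta_l$, we obtain
$$\sum_{k\in\mathcal S}\Psi_k=\sum_{k\in\mathcal S}P_{kk}\Psi_k+\mathbb E\sum_{k\ne l}P_{kl}\beta_k\tilde\beta_lg_{kl}+\sum_{k\in\mathcal S}\mathbb E_k^\kappa[\sigma_kg_{kkk}].\tag{7}$$
By (5), the first term is at most $\Lambda\sqrt{R_1}$ in absolute value.

*Step 2 (the bilinear term).* By (6), pointwise,
$$\Big|\sum_{k\ne l}P_{kl}\beta_k\tilde\beta_lg_{kl}\Big|\le\sum_k(\beta_k^2+\tilde\beta_k^2)g_{kk}.$$
We have $\beta_k^2\le a_k:=\min(s_k,1)^4(1+\xi_k^2)^2$, and $a_k$ depends only on $Z$. Since $\rho=\upsilon+\beta$, Lemma 3 gives
$$\sum_k\mathbb E[a_kg_{kk}]\le\sum_k\mathbb E_k^\upsilon\big[a_k(1+s_k|\tilde\xi_k|)g_{kk}\big]\le C\Lambda\Big(\sum_k|v_k|^2\min(s_k,1)^8(1+s_k)^2\Big)^{1/2}\le C\Lambda\sqrt{R_2}.$$
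The same argument, with the two noises exchanged, bounds the terms with $\tilde\beta_k^2$.

*Step 3 (the last term).* Integration by parts in $Z$ gives
$$|\mathbb E_k^\kappa[\sigma_kg_{kkk}]|\le\mathbb E_k^\upsilon[a_kg_{kk}],\qquad\text{where now}\quad a_k=|\sigma_k|\,s_k|\xi_k|.$$
This weight does not depend on $\eta_k$, and $\mathbb Ea_k^2\le P_{kk}s_k^2$. For $l\ne k$, the average of $\eta_l|\sigma_k|$ over $\eta_l$ is at most $|P_{kl}|$ in absolute value. Hence $|\mathbb E[a_k\eta_ka_l\eta_l]|\le P_{kl}^2s_ks_l$, and
$$\mathbb E\Big|\sum_{k\in\mathcal S}a_k\eta_kv_k\Big|^2\le R_1+\sum_{k,l}P_{kl}^2\,s_k|v_k|\,s_l|v_l|\le2R_1.$$
Lemma 3(i) bounds the last term of (7) by $\Lambda\sqrt{2R_1}$. □

*Proof of Theorem 1.* Here $P_{kk}=|v_k|^2\le1$ and $\sum_k|v_k|^2=m$. Jensen's inequality gives $\sum_k|v_k|^4\le m\mu$ and $\sum_k|v_k|^6\le m\mu^2$. So Proposition 2 yields (2) and (3), and Lemma 2 applies. □

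### A.4 Proof of the transfer theorem (Theorem 3)

Put $\mu=m/d$, $w=HD_1x$, $u=HD_2w$, $D_2={\rm diag}(\delta)$ and $D_3={\rm diag}(\eta)$. Then
$$X=X^{\rm RHT}=\sum_k\eta_kv_k,\qquad v_k=u_k\big((-1)^{j\cdot k}\big)_{j\in J}.$$
The conditional covariance $\Sigma=\sum_kv_kv_k^\top$ has unit diagonal. For $i,j\in J$ with $q=i+j\ne0$,
$$\Sigma_{ij}=\sum_ku_k^2(-1)^{q\cdot k}=\sum_l\delta_l\delta_{l+q}w_lw_{l+q}.$$
By Khintchine's inequality, each $w_l$ and each $u_k$ has $L^{12}$ norm at most $Cd^{-1/2}$. Therefore
$$\mathbb E\sum_k|v_k|^{2p}\le Cm\mu^{p-1}\quad(p=2,3,4),\qquad\mathbb E\|\Sigma-I\|_F^2\le Cm\mu.\tag{8}$$
Let $\Psi$ be computed conditionally on $u$. Then
$$\mathcal D=\mathbb E\Psi-T,\qquad T:=\mathbb E\langle\Sigma-I,\nabla^2g\rangle.$$

*Step 1 (the crude bound).* Apply Proposition 2 given $u$, followed by Cauchy–Schwarz over $u$, and apply (1) to $T$. With (8), this proves (2). In particular,
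$$\mathbb E\Delta g\le\Lambda\sqrt m+|\mathcal D|\le C\Lambda\sqrt m\qquad(t\ge\mu).\tag{9}$$

*Step 2 (the last stage).* We have $P_{kk}=v_k^\top\Sigma^+v_k\le2|v_k|^2+\ell_k$, where $\ell_k\in[0,1]$ is the contribution of the eigenvalues of $\Sigma$ in $(0,\frac12)$. The sum $\sum_k\ell_k$ is the number of such eigenvalues, which is at most $4\|\Sigma-I\|_F^2$. By Cauchy–Schwarz and (8),
$$\mathbb E\sum_kP_{kk}|v_k|^4\le Cm\mu^2+C(m\mu)^{1/2}(m\mu^3)^{1/2}\le Cm\mu^2.$$
The second bound of Proposition 2 now shows that $|\mathbb E\Psi|$ is at most the right side of (3). It remains to bound $T$ in the same way.

*Step 3 (averaging out one middle sign).* Let $\hat\eta=H\eta$. We can also write
$$X=\sum_l\delta_lz_l,\qquad z_l=w_l\,(\hat\eta_{l+j})_{j\in J},$$
where the $z_l$ do not depend on $\delta$. Put
$$r_l=\frac{|z_l|^2}\tau,\qquad\omega_l=\sum_{j\in J}Z_j\hat\eta_{l+j},\qquad\zeta_l=\frac{\langle z_l,Z\rangle}{\sqrt\tau}=\frac{w_l\omega_l}{\sqrt\tau}.$$
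Condition on $Y$, $w$, $\eta$, $\tilde Z$ and the signs $\delta_{l'}$ with $l'\ne l$. By Bayes' rule, the conditional mean of $\delta_l$ is
$$\tanh(r_l\delta_l+\zeta_l)=\zeta_l+\epsilon_l,\qquad|\epsilon_l|\le r_l+\zeta_l^2.$$
Substitute this for $\delta_l$ in the $l$-th term of each $\Sigma_{ij}$. We get $T=\mathbb E\langle K+R,\nabla^2g\rangle$, where $K$ and $R$ are symmetric with zero diagonal and, for $q=i+j\neq0$,
$$K_{ij}=\sum_lw_lw_{l+q}\delta_{l+q}\zeta_l,\qquad R_{ij}=\sum_lw_lw_{l+q}\delta_{l+q}\epsilon_l.$$

Given $(w,\eta,Z)$, the variable $\epsilon_l$ is a function of $\delta_l$. So the terms of $R_{ij}$ are centered, and terms from different pairs $\{l,l+q\}$ are independent. Hence
$$\mathbb ER_{ij}^2\le2\sum_l\mathbb E[w_l^2w_{l+q}^2\epsilon_l^2]\le C\sum_l\mathbb E[w_l^2w_{l+q}^2r_l^2]\le\frac{C\mu^2}{dt^2}.$$
By (1), $|\mathbb E\langle R,\nabla^2g\rangle|\le C\Lambda\sqrt m\,(\mu/t)^{3/2}$.

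*Step 4 (the spectrum of $K$).* We claim that
$$\mathbb E\,{\rm tr}\,K^4\le Cm\mu^4/t^2.\tag{10}$$
Write $K=\sum_l\delta_lA_l$, where $(A_l)_{ij}=w_l\,w_{l+i+j}\,\zeta_{l+i+j}\,\mathbf 1\{i\ne j\}$. These matrices are symmetric and do not depend on $\delta$. Expanding in $\delta$ and using ${\rm tr}\,(A_lA_{l'})^2\le{\rm tr}\,A_l^2A_{l'}^2$ gives
$$\mathbb E\,{\rm tr}\,K^4\le3\,\mathbb E\|Q\|_F^2,\qquad Q=\sum_lA_l^2.$$
For $i,j\in J$ and $q=i+j$, now allowing $q=0$,
$$Q_{ij}=\frac1\tau\sum_p\gamma_p\,\omega_p\omega_{p+q},\qquad\gamma_p=w_p^2w_{p+q}^2\sum_{j'\in J\setminus\{i,j\}}w_{p+i+j'}^2.$$
The $\gamma_p$ are independent of $\omega$ and have $L^2$ norm at most $Cm/d^3$. So
$$\mathbb EQ_{ij}^2\le\frac{Cm^2}{d^6t^2}\,N_q,\qquad N_q=\sum_{p,p'}\big|\mathbb E\,\omega_p\omega_{p+q}\omega_{p'}\omega_{p'+q}\big|.$$
Since $\mathbb E\omega_p^4\le9m^2$, we have $N_0\le9m^2d^2$.

For $q\ne0$, expand the four factors, with indices $j_1,\dots,j_4\in J$. The Gaussian expectation is a sum over three pairings of these indices, which gives $3m^2$ terms in all. The sign expectation is
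$$\mathbb E\,\hat\eta_{i_1}\hat\eta_{i_2}\hat\eta_{i_3}\hat\eta_{i_4}=\mathbf 1_{i_1=i_2,\,i_3=i_4}+\mathbf 1_{i_1=i_3,\,i_2=i_4}+\mathbf 1_{i_1=i_4,\,i_2=i_3}-\tfrac2d\,\mathbf 1_{i_1+i_2+i_3+i_4=0},$$
evaluated at $(i_1,i_2,i_3,i_4)=(p+j_1,\;p+q+j_2,\;p'+j_3,\;p'+q+j_4)$. Its terms contribute to $N_q$ as follows.

- The first indicator forces $j_2=j_1+q$ and $j_4=j_3+q$. This excludes one Gaussian pairing and leaves at most $m$ terms in each of the other two. It contributes at most $2md^2$.
- The second and third indicators each determine $p'$ from $p$. Together they contribute at most $6m^2d$.
- The last term contributes at most $6m^2d$.

So $N_q\le14md^2$. Summing over the $m$ diagonal entries and the fewer than $m^2$ off-diagonal entries of $Q$ proves (10).

*Step 5 (using convexity).* Let $t\ge\mu$ and $\vartheta=\mu t^{-3/4}$. Split $K=K_1+K_2$, where $K_1$ keeps the eigenvalues of absolute value at most $\vartheta$. Since $\nabla^2g\succeq0$, we have $|\langle K_1,\nabla^2g\rangle|\le\vartheta\,\Delta g$. Also $\|K_2\|_F^2\le\vartheta^{-2}\,{\rm tr}\,K^4$, and $K_2$ does not depend on $\tilde Z$. By (9), (1) and (10),
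$$|\mathbb E\langle K,\nabla^2g\rangle|\le C\Lambda\sqrt m\Big(\vartheta+\frac{\mu^2}{\vartheta\,t^{3/2}}\Big)=2C\Lambda\sqrt m\,\mu t^{-3/4}.$$
This completes the proof of (3). Lemma 2 gives the theorem for $X^{\rm RHT}$.

*Step 6 (the Haar side).* For $X=X^{\rm Haar}$, integration by parts on the sphere gives
$$\mathbb E\langle X,\nabla g\rangle=\frac1{d-1}\,\mathbb E\langle dI-XX^\top,\nabla^2g\rangle,\qquad\text{so}\qquad\mathcal D=\frac{\mathbb E\langle XX^\top-I,\nabla^2g\rangle}{d-1}.$$
Moreover $\mathbb E\|XX^\top-I\|_F^2=\mathbb E|X|^4-m\le m(m+1)$. By (1), $|\mathcal D|\le C\Lambda\mu t^{-1/2}$. This implies (2) and (3), and Lemma 2 applies again. □

*Proof of Corollary 2.* With two stages, take $w=x$ above. The first stage was used only for the $L^{12}$ bound on $w_l$, which holds when $\|x\|_\infty\le Ad^{-1/2}$. If $m=1$, then $\Sigma=1$ and $T=0$, so only the moments of $u$ are needed. □

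### A.5 Proof of convex domination (Theorem 2)

Since $\eta_k$ is the conditional mean of $\sqrt{\pi/2}$ times a standard Gaussian given its sign, Jensen's inequality gives $\mathbb Ef(S)\le\mathbb Ef(\sqrt{\pi/2}\,G)$. So we may assume $\mu\le1/10$.

Put $\Gamma=\mathbb E\Delta g=\sum_k\mathbb Eg_{kk}$. We first show that, for $t\ge20\mu$,
$$\Psi\ge-C\big(\mu+(\mu/t)^2\big)\,\Gamma.\tag{11}$$
In this range $s_k^2\le r:=2\mu/t\le1/10$. So (7) holds with $\mathcal S=\{1,\dots,n\}$. Its first term is at least $-\mu\Gamma$, because $|\beta_k|\le1$ and $P_{kk}\le\mu$.

*Step 1 (moving a second derivative).* Expanding one more derivative along $v_k$ and using (4),
$$(1-P_{kk})\,\mathbb E_k^\kappa[\sigma_kg_{kkk}]=\sum_{l\ne k}P_{kl}\,\mathbb E_k^\alpha[\sigma_kg_{kl}].$$
Write $\sigma_k=\sigma_{kl}+P_{kl}\eta_l$. In the term with $\sigma_{kl}$, split the law of $\eta_l$ as $\beta+\upsilon$. Lemma 4 and (4) give
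$$\mathbb E_k^\alpha[\sigma_kg_{kl}]=\mathbb E[\sigma_k\alpha_k\tilde\beta_lg_{kl}]+P_{kl}\,\mathbb E[\alpha_k\eta_l(1-\tilde\beta_l)g_{kl}]+\mathbb E[\kappa_k\sigma_{kl}\eta_lg_{kk}].$$
After summation, the middle terms are at most $C\sum_{k,l}P_{kl}^2\,\mathbb E(g_{kk}+g_{ll})\le C\mu\Gamma$ in absolute value. For the last terms, use
$$\sum_{l\ne k}P_{kl}\sigma_{kl}\eta_l=\sigma_k^2-\sum_{l\ne k}P_{kl}^2\ge\sigma_k^2-\mu.$$
Put $a_k=\sigma_k\alpha_k/(1-P_{kk})$. By Lemma 4,
$$\frac{\sigma_k^2\kappa_k}{1-P_{kk}}\ge(1-\mu)e^{-r}a_k^2\ge\tfrac34a_k^2.$$
Inserting these bounds in (7) gives
$$\Psi\ge\mathbb E\Big[\sum_{k\ne l}P_{kl}(\beta_k+a_k)\tilde\beta_lg_{kl}+\tfrac34\sum_ka_k^2g_{kk}\Big]-C\mu\Gamma.$$

*Step 2 (completing the square).* Adding the terms $k=l$ to the first sum costs at most $\mu\sum_k(2+a_k^2)g_{kk}$. Let $[y,y']=\sum_{k,l}P_{kl}y_ky_l'g_{kl}$, and put $e=\beta-\tilde\beta+a$. By (6),
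$$[\beta+a,\tilde\beta]=[\tilde\beta,\tilde\beta]+[e,\tilde\beta]\ge-\tfrac14[e,e]\ge-\tfrac12\sum_k\big((\beta_k-\tilde\beta_k)^2+a_k^2\big)g_{kk}.$$
The total coefficient of $a_k^2g_{kk}$ is $\frac34-\mu-\frac12\ge0$. Therefore
$$\Psi\ge-\tfrac12\sum_k\mathbb E\big[(\beta_k-\tilde\beta_k)^2g_{kk}\big]-C\mu\Gamma.\tag{12}$$

*Step 3 (the two weights nearly agree).* Write $\lambda_k=\bar\lambda_k+\varepsilon_k$ and $\tilde\lambda_k=\bar\lambda_k-\varepsilon_k$. Then $\varepsilon_k\sim N(0,s_k^2/2)$ is independent of $(Y,\bar\lambda_k)$.

The function $B(\lambda)=1-\int_0^1{\rm sech}^2(\lambda y)\,dy$ is nonnegative and has bounded second derivative. Hence $(B')^2\le CB$. Taylor's formula and Lemma 4 give, after averaging over $\varepsilon_k$,
$$\mathbb E_{\varepsilon_k}(\beta_k-\tilde\beta_k)^2\le Cr\big(B(\bar\lambda_k)+r\big),\qquad B(\bar\lambda_k)\le\mathbb E_{\varepsilon_k}\beta_k+Cr.$$
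Since $\Psi=\sum_k\mathbb E[\beta_kg_{kk}]$, the sum in (12) is at most $Cr(\Psi+Cr\Gamma)$. Thus $(1+Cr)\Psi\ge-C'(\mu+r^2)\Gamma$, which proves (11).

*Step 4 (integration).* By monotone approximation and smoothing, we may assume that $f$ is a test function. For $t\in[0,1]$ define
$$F(t)=\mathbb Ef\Big(\sqrt{1-t}\,S+\sqrt{t+h(t)}\,G\Big),\qquad h(0)=20\mu,\qquad h'(t)=C\Big(\mu+\frac{\mu^2}{(t+20\mu)^2}\Big),$$
with $C$ from (11) and $G$ independent of $S$.

Evaluate $\Psi$ and $\Gamma$ for $g(z)=f(\sqrt{1-t}\,z)$ at noise variance $(t+h(t))/(1-t)\ge t+20\mu$. By (11),
$$F'(t)=\frac{\Psi+h'(t)\,\Gamma}{2(1-t)}\ge0.$$
Jensen's inequality gives $\mathbb Ef(S)\le F(0)$. Finally $F(0)\le F(1)=\mathbb Ef(\sqrt{1+h(1)}\,G)$, and $h(1)\le C'\mu$. □

### A.6 The lower bound (Proposition 1)

Here $J$ is a subgroup. Choose a nonzero $j_0\in J^\perp$ and take $x=(e_0+e_{j_0})/\sqrt2$. For $\phi\in[-1,1]$, consider the codebook $H_m(\phi+2\mathbb Z)^m$. Its loss is admissible.

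In the notation of Section A.4, every coordinate of $H_mX^{\rm RHT}$ has the law of
$$U=\sqrt m\sum_{k\in J^\perp}\eta_ku_k.$$
Every coordinate of $H_mX^{\rm Haar}$ has the law of $V=\sqrt d\,\theta_1$. The Fourier series of the squared distance to a lattice gives
$$\int_{-1}^1{\rm dist}(z,\phi+2\mathbb Z)^2\,\frac{1-\cos\pi\phi}2\,d\phi=\frac13+\frac2{\pi^2}\cos\pi z.$$
So for some $\phi$ the gap is at least $\frac2{\pi^2}(\mathbb E\cos\pi U-\mathbb E\cos\pi V)$.

For all real $y$ we have $|\cos y-e^{-y^2/2-y^4/12}|\le Cy^6$. Consider weights $c_k$ with $\sum_kc_k^2=1+\varepsilon$ and $\sum_kc_k^4=\chi$. Telescoping the product and expanding the exponential gives
$$\prod_k\cos(\pi c_k)=e^{-\pi^2/2}\Big(1-\frac{\pi^2}2\varepsilon+\frac{\pi^4}8\varepsilon^2-\frac{\pi^4}{12}\chi\Big)+O\Big(|\varepsilon|^3+|\varepsilon|\chi+\chi^2+\sum_kc_k^6\Big).\tag{13}$$

For $U$, take $c_k=\sqrt m\,u_k$ with $k\in J^\perp$. Then $\varepsilon=\sum_{q\in J\setminus\{0\}}\Sigma_{0q}$ is a centered quadratic form in $\delta$. The squares $w_l^2$ equal $2/d$ on half of the indices and vanish elsewhere. They are invariant under translation by $J$. Hence
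$$\mathbb E\varepsilon^2=2\sum_{q\in J\setminus\{0\}}\sum_lw_l^2w_{l+q}^2=\frac{4(m-1)}d,\qquad\mathbb E\chi\le\frac{3m}d.$$
By hypercontractivity and Khintchine's inequality, the expected remainder in (13) is $O((m/d)^{3/2})$.

The variable $V$ has the law of $\sum_k\eta_k\theta_k$, as observed by Anonymous (2027). For these weights $\varepsilon=0$ and $\mathbb E\chi=3/(d+2)$, and the expected remainder is $O(d^{-2})$. Subtracting,
$$\mathbb E\cos\pi U-\mathbb E\cos\pi V\ge\frac{\pi^4e^{-\pi^2/2}}4\cdot\frac{m-1}d-C\Big(\frac md\Big)^{3/2}.$$
For $2\le m\le cd$ with $c$ small enough, this is at least a constant multiple of $m/d$. □
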